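# One Round, One Step: A Short Convergence Proof for Federated Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSC (Jing et al., 2024) is a federated self-supervised learning algorithm in which clients exchange noisy correlation matrices along with model weights. Its convergence proof estimates the bias and the variance of every local update separately, and adds a further argument for partial participation. We give a short, self-contained proof that treats a whole communication round as one inexact gradient step. Once the participation schedule is fixed, one identity and the triangle inequality control mini-batching, privacy noise, client drift and stale matrices together. The proof uses the original assumptions on the network and covers full and partial participation at once. It also applies to every learning rate and improves the client-sampling term.

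## 1. Introduction

Contrastive self-supervised learning compares samples with one another. When the samples are spread over clients, the global objective is therefore not an average of local objectives. For the spectral contrastive (SC) objective of HaoChen et al. (2021), clients interact only through a correlation matrix. FedSC (Jing et al., 2024) exploits this by sharing local correlation matrices under differential privacy (DP).

The main theorem of Jing et al., their Theorem 6.10, says that FedSC approaches stationarity at rate $\mathcal O(1/\sqrt T)$, up to a floor set by the batch size, the number of views and the DP noise. Their proof is the only one we know. It uses four lemmas and eight error terms, most of which serve to separate bias from variance.

That separation is unnecessary. The floor in the theorem is already as large as the entire mean squared error caused by batches, views and DP noise. Only the error from client sampling has to cancel in expectation. Table 1 shows what this saves.

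*Table 1. The two proofs. Here $E$ is the number of local steps and $\rho\le1$ is the variance factor of client sampling.*

| | Jing et al. (2024) | This paper |
|---|---|---|
| Unit of descent | local step | round |
| Gradient error | bias and variance, eight terms | one identity |
| Smoothness | entrywise second derivatives | products of bounded Lipschitz maps |
| Partial participation | additional argument | same argument |
| Client-sampling term | $\sqrt{\rho}\,\sqrt{E/T}$ | $\rho\,\sqrt{E/T}$ |

**Contribution.**

- We prove the convergence theorem of FedSC from first principles, without invoking any earlier lemma or convergence result.
- We obtain a bound for every learning rate, with a smaller client-sampling term and an explicit cost for stale matrices.
- We spell out three conventions that are used in the original proof but absent from the printed statement, and show by examples that each is necessary.

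## 2. Related Works

**Analysis of FedSC.** The algorithm, the assumptions and the theorem are due to Jing et al. (2024). We keep three of their ideas: the ideal local directions average to the global gradient, batch variance splits between samples and views, and staleness is controlled by the movement of the weights.

**Inexact gradients and local training.** Our last step is the standard descent argument for biased SGD; see Ajalloeian and Stich (2020). Treating a round as one step with an effective learning rate is also standard. Karimireddy et al. (2020) do so, and also track the lag of stored vectors. For FedAvg, bounds linear in $\rho$ are known; see Wang et al. (2026). Their analysis uses local trajectories that do not depend on the sampled set. In FedSC the trajectories do depend on it, through the refreshed matrices, and we handle this by conditioning on the schedule.

**Compositional optimization.** The SC objective is compositional, and our identity for the gradient error is the usual splitting in that field (Wang et al., 2017). FedDRO (Khanduri et al., 2023) treats federated objectives of this form, but shares its inner estimate at every step. FeDXL (Guo et al., 2023) uses statistics from the previous round for pairwise objectives. Both analyze algorithms different from FedSC.

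## 3. Preliminaries: The Spectral Contrastive Objective

Let $z(x;\theta)\in\mathbb R^H$ be the representation of $x$. We regard matrices and tensors as vectors, with the Euclidean (Frobenius) norm $\|\cdot\|$. The symbol $\nabla f$ denotes the transposed Jacobian in $\theta$.

A *positive pair* $\omega=(x,x^+)$ consists of two independent augmented views of a uniformly drawn data point. With $z=z(x;\theta)$ and $z^+=z(x^+;\theta)$, put

$$P_\omega(\theta)=z^Tz^+,\qquad R_\omega(\theta)=\tfrac12\big(zz^T+z^+(z^+)^T\big),$$

and let $P=\mathsf E P_\omega$ and $R=\mathsf E R_\omega$. Let $z^-$ represent a view of an independently drawn point. Since $(z^Tz^-)^2=\langle zz^T,z^-(z^-)^T\rangle$, the SC objective is

$$\mathcal L=-\mathsf E[z^Tz^+]+\tfrac12\mathsf E[(z^Tz^-)^2]=-P+\tfrac12\|R\|^2. \tag{1}$$

## 4. Problem Formulation

The data are divided into sets $\mathcal D_1,\dots,\mathcal D_J$, and client $j$ holds a fraction $q_j$ of them. Let $P_j$ and $R_j$ be the means of $P_\omega$ and $R_\omega$ over positive pairs from $\mathcal D_j$. Then $P=\sum_jq_jP_j$ and $R=\sum_jq_jR_j$, so

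$$\nabla\mathcal L=\sum_jq_ju_j,\qquad u_j\triangleq-\nabla P_j+\nabla R_j\,R. \tag{2}$$

Client $j$ cannot compute $u_j$, because $R$ involves the data of the other clients.

## 5. The FedSC Algorithm

In round $t=0,\dots,T-1$, the server holds weights $\theta^t$ and selects a set $\mathcal J^t$ of clients. All batches, views and noise below are drawn afresh.

### 5.1 Correlation Matrices Sharing

To upload at $\theta$, a client draws $V$ views of each of its points and clips their representations to norm $\sqrt\mu$. It averages the matrices $zz^T$ and adds $\mathcal N(0,\sigma^2)$ noise to each entry.

All clients upload at $\theta^0$ in round $0$. In a later round $t$, the clients in $\mathcal J^t$ upload at $\theta^t$. We write $\tilde R_k^t$ for the latest upload of client $k$, round $t$ included.

### 5.2 Local Training

Each $j\in\mathcal J^t$ starts from $\theta_j^{t,0}=\theta^t$ and takes $E$ steps. At each step it draws $B$ points of $\mathcal D_j$ without replacement and $2V$ views of each, which form $BV$ positive pairs. Let $\hat P$ and $\hat R$ be the averages of $P_\omega$ and $R_\omega$ over these pairs. The batch loss is

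$$-\hat P+\tfrac{q_j}2\|\hat R\|^2+\Big\langle\hat R,\sum_{k\ne j}q_k\tilde R^t_k\Big\rangle .$$

The update is therefore $\theta_j^{t,e+1}=\theta_j^{t,e}-\eta v_j^{t,e}$, where

$$v_j^{t,e}=-\nabla\hat P+\nabla\hat R\,\Big[q_j\hat R+\sum_{k\ne j}q_k\tilde R_k^t\Big] \tag{3}$$

and the hatted functions are evaluated at $\theta_j^{t,e}$.

Aggregation uses a probability vector $w^t$ supported on $\mathcal J^t$. The virtual averages are $\theta^{t,e}=\sum_jw_j^t\theta_j^{t,e}$, and the next global weights are $\theta^{t+1}=\theta^{t,E}$.

## 6. Theoretical Analysis

Define

$$\kappa(n,b)=\frac{n/b-1}{n-1},\qquad \nu=\frac1V+\max_j\kappa(|\mathcal D_j|,B),$$

with $\kappa(1,1)=0$. Let $\Delta=\mathcal L(\theta^0)-\inf\mathcal L$. The quantity to be bounded is

$$\mathcal G=\frac1{TE}\sum_{t=0}^{T-1}\sum_{e=0}^{E-1}\mathsf E\|\nabla\mathcal L(\theta^{t,e})\|^2 .$$

### 6.1 Convergence of FedSC

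The first three assumptions are those of Jing et al. They hold for all $x$ and $\theta$.

**Assumption 6.1.** $\|z(x;\theta)\|\le A_0$.

**Assumption 6.2.** $\|\nabla z(x;\theta)\|\le A_1$.

**Assumption 6.3.** $\|\nabla^2z(x;\theta)\|\le A_2$.

The fourth describes participation.

**Assumption 6.4.** The pairs $(\mathcal J^t,w^t)$ are independent of each other and of all other draws. They satisfy $\mathsf E w^t=q$, and $\Pr(j\in\mathcal J^t)\ge p>0$ for every $j$. For all vectors $y_1,\dots,y_J$,

$$\mathsf E\Big\|\sum_j(w_j^t-q_j)y_j\Big\|^2\le\rho\max_j\|y_j\|^2 .$$

This covers both settings of the original proof:

- *Full participation.* Here $q$ is arbitrary, $w^t=q$, $p=1$ and $\rho=0$.
- *Partial participation.* Here $q_j=1/J$, the set $\mathcal J^t$ is a uniform $m$-subset, and $w^t$ is uniform on it. Then $p=m/J$, and $\rho=\kappa(J,m)$ by Lemma A.2(a).

Other unbiased schemes, with unequal $q_j$, are covered too, since $\rho=1$ is always admissible.

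**Theorem 6.5.** *Under Assumptions 6.1–6.4 and with $\mu>A_0^2$, for all $T,E\ge1$ and $\eta>0$,*

$$\mathcal G\le C\left(\frac{\Delta}{\eta ET}+\eta E\rho+\frac{\eta^2E^2}{p^2}+\nu+H^2\sigma^2\right), \tag{4}$$

*where $C$ depends only on $A_0,A_1,A_2$. In particular, $\eta=\Theta(1/\sqrt{TE})$ gives*

$$\mathcal G=\mathcal O\left(\frac{E}{p^2T}+\rho\sqrt{\frac ET}+\frac{\Delta}{\sqrt{TE}}+\nu+H^2\sigma^2\right). \tag{5}$$

By (1), $\Delta\le2A_0^2+A_0^4/2$. The proof is in Appendix A.

#### 6.1.1 Recovering the original theorem

Jing et al. conclude their Appendix B with

$$\mathcal G=\mathcal O\left(\frac{E(H^2\sigma^2+C_2)}{T}+\sqrt{\frac{\rho E}{T}}+\frac{\Delta+\nu(H^2\sigma^2+C_4)}{\sqrt{TE}}+\nu+H^2\sigma^2\right). \tag{6}$$

They write $\mathcal L(\theta^0)$ for $\Delta$, and their derivation takes $\eta$ of exact order $1/\sqrt{TE}$. Since $\rho\le\sqrt\rho$, bound (5) implies (6) term by term, with $C_2=C_4=1$. This comparison follows three conventions of their proof.

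1. The term $\Delta/\sqrt{TE}$ is present. It appears in their appendix but is omitted from the display in their Theorem 6.10.
2. Under partial participation, the constant of the $E/T$ term may depend on $p$. Their proof leaves the cost of staleness as an unspecified constant $C_8$; in (5) the factor is $p^{-2}$.
3. Aggregation is unbiased for $q$. Their pseudocode averages uniformly, while their proof averages with the weights $q_j$.

Appendix B shows that a bound with uniform constants is false if any one of these is dropped.

The first two conventions matter only for short runs. If $T\ge\max\{V^2/E,\;VE/p^2\}$, then $1/\sqrt{TE}$ and $E/(p^2T)$ are both at most $1/V\le\nu$. In that range (5) gives the display of their Theorem 6.10 exactly as printed, with no $\Delta$ and with a constant independent of $p$.

#### 6.1.2 Sketch of Proof

Put $\gamma=\eta E$. One round reads

$$\theta^{t+1}=\theta^t-\gamma\big(\nabla\mathcal L(\theta^t)+\xi^t+r^t\big), \tag{7}$$

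where

$$\xi^t=\sum_j(w_j^t-q_j)u_j(\theta^t),\qquad r^t=\frac1E\sum_{e=0}^{E-1}\sum_{j\in\mathcal J^t}w_j^t\big(v_j^{t,e}-u_j(\theta^t)\big).$$

The sampling error $\xi^t$ has mean zero and variance $\mathcal O(\rho)$. Every ingredient of (3) estimates a bounded Lipschitz function at slightly wrong weights. The weights move by $\mathcal O(\gamma)$ per round, and a stored matrix is about $1/p$ rounds old. Hence $\mathsf E\|r^t\|^2=\mathcal O(\nu+H^2\sigma^2+\gamma^2/p^2)$, and the descent inequality applied to (7) gives (4).

## 7. Conclusion

A round of FedSC is a stochastic gradient step with a perturbation that is small in mean square. This is enough to prove its convergence theorem. The bias and variance of the local gradients never have to be separated, and partial participation needs no argument of its own.

## Appendix A. Proof of Theorem 6.5

### A.1 Additional Notations

Write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $A_0,A_1,A_2$. Call a function of $\theta$ *regular* if its supremum norm and its Lipschitz constant are both $\lesssim1$. Put $\gamma=\eta E$, $\varepsilon=\sqrt{\nu+H^2\sigma^2}$, and

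$$S_j=(\nabla P_j,\nabla R_j,R_j),\qquad \hat S=(\nabla\hat P,\nabla\hat R,\hat R).$$

### A.2 Lemmas

**Lemma A.1.** *The functions $S_j$, $\hat S$ (for every batch), $u_j$ and $\nabla\mathcal L$ are regular.*

*Proof.* By Assumptions 6.1–6.3, $z$ and $\nabla z$ are regular. Inner, outer and matrix–vector products satisfy $\|ab\|\le\|a\|\|b\|$, so such a product of two regular functions is regular. By the product rule, $\nabla P_\omega$, $\nabla R_\omega$ and $R_\omega$ are sums of at most four such products. Averaging preserves regularity, and it commutes with $\nabla$ by dominated convergence. This covers $S_j$ and $\hat S$, and (2) then covers $u_j$ and $\nabla\mathcal L$. ∎

**Lemma A.2.**

*(a) Given $n$ vectors of norm at most $K$, the mean of a uniform $b$-subset has variance at most $\kappa(n,b)K^2$.*

*(b) For fixed $\theta$, a batch of client $j$ satisfies $\mathsf E\|\hat S(\theta)-S_j(\theta)\|^2\lesssim\varepsilon^2$.*

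*(c) An upload $\tilde R$ of client $j$ at a fixed $\theta$ satisfies $\mathsf E\|\tilde R-R_j(\theta)\|^2\lesssim\varepsilon^2$.*

*Proof.* (a) Center the vectors, and let $s^2\le K^2$ be their mean squared norm. They sum to zero, so two distinct draws have expected inner product $-s^2/(n-1)$. The variance is therefore $\frac{s^2}{b}\big(1-\frac{b-1}{n-1}\big)=\kappa(n,b)s^2$.

(b) Given the $B$ points, $\hat S(\theta)$ is the mean of $V$ independent bounded terms, so its conditional variance is $\lesssim1/V$. Its conditional mean is a $B$-subset mean of bounded vectors whose average over $\mathcal D_j$ is $S_j(\theta)$. Apply (a) and add the two variances.

(c) Clipping is inactive because $\mu>A_0^2$. So $\tilde R$ is the mean of $V$ independent, bounded, unbiased estimates of $R_j(\theta)$, plus independent centered noise of variance $H^2\sigma^2$. ∎

### A.3 Bounding the term $r^t$

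**Lemma A.3.** *If $\varepsilon\le1$, then for all $t$ and all $e\le E$,*

$$\mathsf E\|\theta^{t,e}-\theta^t\|^2\lesssim\gamma^2,\qquad \mathsf E\|r^t\|^2\lesssim\varepsilon^2+\gamma^2/p^2 .$$

*Proof.* Condition on the whole schedule $W=(\mathcal J^s,w^s)_{s<T}$, and use the norm $\|X\|_W=(\mathsf E[\|X\|^2\mid W])^{1/2}$. Let $a_k^t\ge0$ be the age of $\tilde R_k^t$, so that it was uploaded in round $t-a_k^t$. Given $W$, the ages and the aggregation weights are constants.

The batches, views and noise of any round $s$ are independent of $(W,\theta^s)$. Lemma A.2 therefore gives, for each batch of client $j$ in round $t$ and for each $k$,

$$\|\hat S(\theta^t)-S_j(\theta^t)\|_W\lesssim\varepsilon,\qquad \|\tilde R_k^t-R_k(\theta^{t-a_k^t})\|_W\lesssim\varepsilon. \tag{8}$$

In particular $\|\tilde R_k^t\|_W\lesssim1$. Since $\hat S$ is bounded, (3) gives $\|v_j^{t,e}\|_W\lesssim1$. Summing over steps, averaging over clients, and then summing over rounds, we get

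$$\|\theta_j^{t,e}-\theta^t\|_W\lesssim\gamma,\qquad \|\theta^{t,e}-\theta^t\|_W\lesssim\gamma,\qquad \|\theta^t-\theta^{t-a}\|_W\lesssim a\gamma .$$

The middle bound proves the first claim. Since $\hat S$ and $R_k$ are Lipschitz, the other two turn (8) into

$$\|\hat S(\theta_j^{t,e})-S_j(\theta^t)\|_W\lesssim\varepsilon+\gamma,\qquad \|\tilde R_k^t-R_k(\theta^t)\|_W\lesssim\varepsilon+\gamma a_k^t. \tag{9}$$

Now subtract $u_j$ from (3). With hatted functions evaluated at $\theta_j^{t,e}$ and all other functions at $\theta^t$,

$$v_j^{t,e}-u_j=-(\nabla\hat P-\nabla P_j)+(\nabla\hat R-\nabla R_j)R+\nabla\hat R\Big[q_j(\hat R-R_j)+\sum_{k\ne j}q_k(\tilde R_k^t-R_k)\Big].$$

Every difference in parentheses is bounded by (9), and the factors $R$ and $\nabla\hat R$ are surely bounded. Averaging over $j$ and $e$ yields

$$\|r^t\|_W\lesssim\varepsilon+\gamma\sum_kq_k(1+a_k^t). \tag{10}$$

The event $a_k^t\ge i$ requires client $k$ to miss $i$ specified rounds, so it has probability at most $(1-p)^i$. Hence

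$$\mathsf E(1+a_k^t)^2\le\sum_{i\ge0}(2i+1)(1-p)^i\le 2/p^2 .$$

Square (10), apply Jensen's inequality to the sum over $k$, and average over $W$. ∎

### A.4 Combining the results

By Lemma A.1, $\nabla\mathcal L$ is bounded and has a Lipschitz constant $\beta$ with $1\le\beta\lesssim1$. If $\varepsilon>1$ or $\gamma>1/(6\beta)$, then (4) holds because $\mathcal G\lesssim1\lesssim\varepsilon^2+\gamma^2$. So assume $\varepsilon\le1$ and $\gamma\le1/(6\beta)$.

Let $g^t=\nabla\mathcal L(\theta^t)$. Identity (7) follows from (2) and $\theta^{t+1}=\theta^t-\eta\sum_{e,j}w_j^tv_j^{t,e}$. Smoothness and the inequality $-\langle g,r\rangle\le\frac14\|g\|^2+\|r\|^2$ then give

$$\begin{aligned}
\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)
&\le-\gamma\langle g^t,g^t+\xi^t+r^t\rangle+\tfrac32\beta\gamma^2\big(\|g^t\|^2+\|\xi^t\|^2+\|r^t\|^2\big)\\
&\le-\tfrac\gamma2\|g^t\|^2-\gamma\langle g^t,\xi^t\rangle+\tfrac32\beta\gamma^2\|\xi^t\|^2+\tfrac54\gamma\|r^t\|^2 .
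\end{aligned}$$

Since $w^t$ is independent of $\theta^t$ and the $u_j$ are bounded, Assumption 6.4 gives $\mathsf E\langle g^t,\xi^t\rangle=0$ and $\mathsf E\|\xi^t\|^2\lesssim\rho$. Take expectations, sum over $t$, and use Lemma A.3:

$$\frac1T\sum_{t=0}^{T-1}\mathsf E\|g^t\|^2\lesssim\frac\Delta{\gamma T}+\gamma\rho+\frac{\gamma^2}{p^2}+\varepsilon^2 .$$

Finally, $\|\nabla\mathcal L(\theta^{t,e})\|^2\le2\|g^t\|^2+2\beta^2\|\theta^{t,e}-\theta^t\|^2$. By Lemma A.3 the last term has mean $\lesssim\gamma^2\le\gamma^2/p^2$. This proves (4). ∎

## Appendix B. Necessity of the Three Conventions

These examples support Section 6.1.1 and are not used in the proof.

Take $H=E=1$, $\sigma=0$, $B=V=T$ and $\eta=T^{-1/2}$, so that $\nu\le2/T$. Use the identity augmentation and, for $\theta\in\mathbb R$,

$$z(x;\theta)=\cos(\theta/2)+\operatorname{sgn}(x)\sin(\theta/2).$$

Assumptions 6.1–6.3 hold with absolute constants. Let each client hold points of a single sign. Then all estimates are exact when computed, $P_j=R_j=1\pm\sin\theta$, and $\mathcal L'=R'(R-1)$.

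**1. The term $\Delta/\sqrt{TE}$.** Take two clients with positive data, full participation, and $\theta^0=\pi/4$. FedSC is then gradient descent with $\mathcal L'=\frac12\sin2\theta$. For $t\le\sqrt T$ we have $|\theta^t-\pi/4|\le\frac12$, so $\mathcal G\ge\cos^2(1)/(4\sqrt T)$. Without $\Delta$, the right side of (6) would be $\mathcal O(1/T)$.

**2. The dependence on $p$.** Take $J=T^2$ equal clients with positive data, $m=1$, and $\theta^0=\arcsin T^{-1/2}$. At most $T$ clients are ever selected, so the bracket in (3) stays within $2T/J=2/T$ of $R(\theta^0)=1+T^{-1/2}$. On every schedule, therefore,

$$\theta^{t+1}=\theta^t-\frac{\lambda_t}T\cos\theta^t,\qquad|\lambda_t-1|\le2T^{-1/2}.$$

For large $T$ the iterates stay in $[-\pi/3,\pi/3]$, and so decrease by at least $1/(3T)$ per round. For $t\ge T/2$ they lie in $[-\pi/3,-1/7]$, where $|\mathcal L'|$ is bounded away from zero. Thus $\mathcal G$ does not tend to zero, whereas (6) with a constant independent of $p$ would.

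**3. Unbiased aggregation.** Let one client hold $2B$ positive points and another hold $B$ negative points, so that $q=(2/3,1/3)$. Let both participate, with $w^t=(1/2,1/2)$. Their directions $\pm(R-1)\cos\theta$ cancel, and the weights never move. From $\theta^0=\pi/4$ we get $\mathcal G=1/324$ for every $T$, while the right side of (6) tends to zero.
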